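# The Statistical Price of Wasserstein Robustness over Polytopes and Integer Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider data-driven problems whose feasible set, continuous or mixed-integer, has a convex hull with at most $V$ vertices. Villuendas, Besançon and Malick solve the Wasserstein robust version of such problems through an entropic smoothing of level $\varepsilon$. They also ask whether the $\sqrt{\log V/N}$ guarantee of empirical risk minimization (ERM) with $N$ samples extends from finite to mixed-integer sets. In this paper, we determine how many samples both approaches need in the worst case.

Consider losses with range and curvature at most $M$, a convex scenario set, the squared Euclidean cost, and a radius at least twice the total variance of the smoothing kernel. We show that the minimax excess robust risk is of order $M\min\{1,\sqrt{D\log(eV/D)/N}\}$, where $D=\min\{V,1+M/\varepsilon\}$. The lower bound holds for bi-affine losses over the integer points of a simplex. Exact robustness thus requires order $V$ samples where the nominal problem requires $\log V$. On a continuous simplex, we construct an instance where, up to the same order of sample size, every exact minimizer of the robust model overfits, while ERM is almost optimal for the robust criterion.

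Finally, for losses with $\nu$-Hölder gradients, the ERM guarantee extends to mixed-integer sets if $\nu>1/2$, and no method attains it if $\nu\le1/2$. For $V\ge N^2$, we obtain the exact order for every $\nu\in(0,1]$.

## 1 Introduction: vertices, samples, and robustness

### 1.1 Context

We study the minimization of a risk $F(x)=\mathbb E_{\xi\sim\mathbb P}[f(x,\xi)]$ over a compact set $\mathcal X\subset\mathbb R^n$. The distribution $\mathbb P$ on the scenario set $\Xi\subset\mathbb R^d$ is known only through $N$ independent samples, with empirical distribution $\widehat{\mathbb P}_N$. ERM minimizes $\widehat F_N(x)=\mathbb E_{\xi\sim\widehat{\mathbb P}_N}[f(x,\xi)]$.

When the distribution may shift after training, Wasserstein distributionally robust optimization (WDRO) uses another criterion. Let $\pi_\xi$ be the Gaussian $\mathcal N(\xi,\sigma^2\mathbf I)$ conditioned on $\Xi$, and write $|\cdot|$ for the Euclidean norm. For $\varepsilon>0$, set

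$$\varphi_\varepsilon(x,\lambda,\xi)=\varepsilon\log\mathbb E_{\zeta\sim\pi_\xi}\exp\Big(\frac{f(x,\zeta)-\lambda|\zeta-\xi|^2}{\varepsilon}\Big),$$

and set $\varphi_0(x,\lambda,\xi)=\max_{\zeta\in\Xi}\{f(x,\zeta)-\lambda|\zeta-\xi|^2\}$. The *robust risk* of radius $\varrho$ around a distribution $\mathbb Q$ is

$$R_{\mathbb Q}(x)=\inf_{\lambda\ge0}\ \lambda\varrho+\mathbb E_{\xi\sim\mathbb Q}[\varphi_\varepsilon(x,\lambda,\xi)].\tag{1}$$

For $\varepsilon=0$, this is the largest risk over all distributions within transport cost $\varrho$ of $\mathbb Q$ (Blanchet and Murthy, 2019). For $\varepsilon>0$, it is the entropic version of Azizian et al. (2023). One would like to minimize $R_{\mathbb P}$, and in practice one minimizes $R_{\widehat{\mathbb P}_N}$. We call $R_{\mathbb P}(x)-\min_{\mathcal X}R_{\mathbb P}$ the *excess robust risk* of $x$.

Villuendas et al. (2026) minimize $R_{\widehat{\mathbb P}_N}$ by a stochastic Frank–Wolfe method and compare the result with ERM on shifted data. Their experiments suggest that robustness helps when the feasible set is rich enough for ERM to overfit. Following Kleywegt et al. (2002), their Appendix C bounds the error of ERM on a finite set by $O(\sqrt{\log|\mathcal X|/N})$. They read this as a bound in the number of vertices, and leave the mixed-integer case open. This raises two questions. When does counting vertices control ERM? And does it also control the robust problem?

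Existing results do not settle these questions. On the nominal side, Cheng et al. (2026) give sharp bounds for integer points in boxes and Euclidean balls. For Euclidean Lipschitz losses, the majorizing measure theorem (Talagrand, 2014) yields a $\sqrt{\log V/N}$ bound, but on a simplex the Lipschitz constant may be $\sqrt V$ times the range of the loss. For nonsmooth convex losses on the $\ell_1$ ball, Feldman (2016) shows that ERM may need linearly many samples in the dimension, although other methods need logarithmically many. Burla and Livni (2026) make every empirical minimizer fail on the Euclidean ball.

On the robust side, Lee and Raginsky (2018) and Sinha et al. (2018) give upper bounds through covering numbers; see also Birrell and Shen (2026). Le and Malick (2025) prove a different kind of guarantee, namely that the empirical robust value dominates the nominal risk. Li (2026) gives lower bounds for estimating $\phi$-divergence robust values. In classification, adversarial robustness is known to require more data (Schmidt et al., 2018; Montasser et al., 2019), and maximizing over a bag of instances costs a factor logarithmic in the size of the bag (Sabato and Tishby, 2012). To our knowledge, no matching bounds for (1) are known in terms of the feasible set and the smoothing level.

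### 1.2 Contributions and outline

This paper answers both questions with matching upper and lower bounds. For a loss of range $M$, define

$$D_\varepsilon=\min\{V,\,1+M/\varepsilon\},\qquad \kappa_\varepsilon=D_\varepsilon\log(eV/D_\varepsilon),$$

with $D_0=\kappa_0=V$. The robust results concern losses with curvature at most $M$, convex scenario sets, and radii $\varrho\ge2\sigma^2d$.

- **The price of robustness (Theorem 2).** The minimax excess robust risk is of order $M\min\{1,\sqrt{\kappa_\varepsilon/N}\}$, for all $V$, $N$ and $\varepsilon\ge0$. The empirical robust problem attains this order. No method improves on it over integer sets, even for losses affine in each argument.
- **Robust solutions can be less robust than ERM (Theorem 3).** For $N$ up to a constant multiple of $\kappa_\varepsilon$, there is a smooth convex instance on a simplex where every minimizer of $R_{\widehat{\mathbb P}_N}$ has excess robust risk of order $M$. The excess robust risk of ERM on this instance is arbitrarily small.
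- **The mixed-integer question (Theorem 1).** For $\nu$-Hölder gradients, the vertex bound holds if $\nu>1/2$. When $V\ge N^2$, the optimal exponent drops from $1/2$ to $\nu$ for $\nu<1/2$, and the square root of a logarithm is lost at $\nu=1/2$.

The upper bounds build on Maurey's random averaging of vertices (Pisier, 1981); see Vijaykumar (2022) for related links between metric entropy and Frank–Wolfe methods. The lower bounds start from the coding construction of Feldman (2016). We superpose codes of several lengths inside one lattice, and we show that the resulting functions arise as robust versions of bi-affine losses.

Section 2 gives the assumptions and two properties of the robust objective. Section 3 treats the nominal risk and builds the hard instances. Section 4 treats the robust risk. Two standard estimates are recalled in the Appendix.

## 2 Statistical framework

In this section, we fix the class of problems (Section 2.1) and prepare the analysis of the robust objective (Section 2.2).

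A *rule* is a possibly randomized map from the sample to $\mathcal X$. It may depend on everything except $\mathbb P$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\lesssim_\nu$ hides a constant depending only on $\nu$. We write $[m]=\{1,\dots,m\}$. For symmetrization, bounded differences and Dudley's entropy bound, we refer to Boucheron et al. (2013).

### 2.1 Assumptions and examples

**Assumption 1 (On the feasible set).** The set $\mathcal X$ is compact, and its convex hull $\overline{\mathcal X}$ is a polytope with at most $V$ vertices, where $V\ge2$.

This covers polytopes and the feasible sets of bounded mixed-integer linear programs. We call *integer simplex* the set of all integer points of a simplex with integer vertices.

We measure smoothness with the norm $\|\cdot\|$ whose unit ball is $\overline{\mathcal X}-\overline{\mathcal X}$, and with its dual $\|g\|_*=\max_{x,y\in\overline{\mathcal X}}\langle g,x-y\rangle$. As in d'Aspremont et al. (2018), all constants are then invariant under affine changes of variables.

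**Assumption 2 (On the loss).** The set $\Xi$ is compact. The loss $f:\overline{\mathcal X}\times\Xi\to[0,M]$ is continuous, and it is differentiable in $x$. For some $\nu\in(0,1]$ and $C\ge M$,

$$\|\nabla_xf(x,\xi)-\nabla_xf(y,\xi)\|_*\le C\|x-y\|^\nu\qquad\text{for all }x,y,\xi.$$

We call the loss *regular* if, in addition, it is $\mathcal C^2$ in $x$ with $|\nabla_x^2f[a,a']|\le M\|a\|\|a'\|$. One may then take $\nu=1$ and $C=M$. Under Assumption 2, a first-order expansion between $x$ and $y$ gives

$$|\langle\nabla_xf(x,\xi),y-x\rangle|\le M+C,\qquad\text{hence}\qquad\|\nabla_xf(x,\xi)\|_*\le2(M+C).\tag{2}$$

**Example 1 (Polynomial losses).** Let $f(\cdot,\xi)$ be a polynomial of degree at most $q$ with values in $[0,M_0]$ on $\overline{\mathcal X}$. Markov's inequality for polynomials, applied twice on a segment, gives $|\nabla_x^2f(x,\xi)[a,a]|\le2q^4M_0$ for $a\in\overline{\mathcal X}-x$. Polarizing through $(a+a')/2$ costs a factor $3$, and passing to $\overline{\mathcal X}-\overline{\mathcal X}$ costs a factor $4$. The loss is therefore regular with $M=24q^4M_0$. This covers the quadratic spanning tree problem of Villuendas et al. (2026), and their traffic assignment problem when its exponent is a fixed integer. ∎

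**Assumption 3 (On the robust model).** The set $\Xi\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\varrho\ge2\sigma^2d>0$.

Up to the factor $2$, this radius condition is the one in the convergence theorem of Villuendas et al. (2026). For $\varepsilon=0$, the parameter $\sigma$ plays no role, so every $\varrho>0$ is allowed.

### 2.2 Two properties of the robust objective

The first property is a variant of the multiplier bound of Villuendas et al. (2026).

**Lemma 1 (Bounded multiplier).** Let Assumption 3 hold, and let $f$ be continuous with values in $[0,M]$. For every $\xi\in\Xi$,

$$\mathbb E_{\pi_\xi}|\zeta-\xi|^2\le\varrho/2,\qquad\mathbb E_{\pi_\xi}|\zeta-\xi|^4\le\varrho^2.$$

For every $\varepsilon\ge0$, the infimum in (1) may be restricted to $[0,\bar\lambda]$, where $\bar\lambda=2M/\varrho$. On this interval $|\varphi_\varepsilon|\le M$. Moreover, $0\le R_{\mathbb Q}\le M$.

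*Proof.* Use polar coordinates around $\xi$. Given the direction, conditioning on the convex set $\Xi$ truncates the radius from above. The two moments are thus at most the Gaussian moments $\sigma^2d$ and $\sigma^4d(d+2)$, which gives the stated bounds.

We have $-\lambda\varrho/2\le\varphi_\varepsilon\le M$, by Jensen's inequality if $\varepsilon>0$ and directly if $\varepsilon=0$. The objective in (1) is therefore at least $\lambda\varrho/2$, and it is at most $M$ at $\lambda=0$. ∎

The second property lets us prescribe the robust objective. For a polytope $K$, let $\mathrm{Unif}(K)$ be the uniform distribution on $K$ within its affine hull. Define the soft maximum

$$\operatorname{smax}^\tau_{u\in K}g(u)=\tau\log\mathbb E_{u\sim\mathrm{Unif}(K)}\,e^{g(u)/\tau},$$

understood as the maximum when $\tau=0$. Suppose that $g\ge b$ on the image of $K$ under a homothety of ratio $1/q\le1$ centered in $K$. This image has probability $q^{-\dim K}$, so

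$$\operatorname{smax}^\tau_{u\in K}g(u)\ge b-\tau\dim K\,\log q.\tag{3}$$

**Lemma 2 (Prescribing the robust objective).** Let $\Theta$ be a finite set with at least two elements, and let $U$ be a compact box. For each $\theta\in\Theta$, take a polytope $K_\theta\subseteq U$, a point $u^0_\theta\in K_\theta$, and a continuous function $g_\theta:\overline{\mathcal X}\times U\to[0,M]$. Fix $\varepsilon\ge0$ and $\delta>0$, and put

$$\Phi_\theta(x)=\operatorname{smax}^\varepsilon_{u\in K_\theta}g_\theta(x,u).$$

There exist a model satisfying Assumption 3, distinct scenarios $\xi_\theta\in\Xi$, and affine maps $w$ and $u$ from $\Xi$ to the probability simplex on $\Theta$ and to $U$, such that the loss

$$f(x,\zeta)=\sum_\theta w_\theta(\zeta)\,g_\theta(x,u(\zeta))$$

has the following properties.

(i) For every $\theta$, $f(x,\xi_\theta)=g_\theta(x,u^0_\theta)$.

(ii) For every distribution $\mathbb Q$ giving masses $q_\theta$ to the points $\xi_\theta$, with $\sum_\theta q_\theta=1$, there is a constant $b_{\mathbb Q}$ such that

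$$\sup_x\Big|R_{\mathbb Q}(x)-b_{\mathbb Q}-\sum_\theta q_\theta\Phi_\theta(x)\Big|\le\delta.$$

*Proof.* We place small copies of the $K_\theta$ far from each other and take their convex hull. For large $L$, let $\Xi$ be the set of points

$$\zeta=\Big(Lw,\ \big(L^{-1}w_\theta(u_\theta-u_\theta^0)\big)_{\theta\in\Theta}\Big),$$

where $w$ is a probability vector on $\Theta$ and $u_\theta\in K_\theta$. This is a polytope of dimension $d=|\Theta|-1+\sum_\theta\dim K_\theta$. We identify its affine hull isometrically with $\mathbb R^d$. Both $w$ and $u=\sum_\theta w_\theta u_\theta$ are affine functions of $\zeta$.

Let $e_\theta$ be the unit vectors and take $\xi_\theta=(Le_\theta,0)$, which gives (i). Fix any $\sigma>0$ and $\varrho\ge2\sigma^2d$, independently of $L$. Uniformly on $\Xi$,

$$|\zeta-\xi_\theta|^2=L^2|w-e_\theta|^2+O(L^{-2}).$$

Suppose first that $\varepsilon>0$, and let $\lambda\in[0,\bar\lambda]$. Let $\pi$ be the distribution on $\Xi$ with density proportional to $e^{-p|\zeta-\xi_\theta|^2}$, where $p=1/(2\sigma^2)+\lambda/\varepsilon$. Then

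$$\varphi_\varepsilon(x,\lambda,\xi_\theta)=b_\theta(\lambda)+\varepsilon\log\mathbb E_\pi\,e^{f(x,\zeta)/\varepsilon},$$

where $b_\theta(\lambda)$ does not depend on $x$. In the coordinates $(w,(u_{\theta'})_{\theta'})$, the density of $\pi$ is proportional to

$$\big(1+O(L^{-2})\big)\,e^{-pL^2|w-e_\theta|^2}\prod_{\theta'}w_{\theta'}^{\dim K_{\theta'}}.$$

As $L\to\infty$, the law of $u_\theta$ thus tends to $\mathrm{Unif}(K_\theta)$ in total variation, and $w$ tends to $e_\theta$ in probability. Both limits are uniform in $\lambda$, since $p$ stays in a compact subset of $(0,\infty)$. By uniform continuity of the functions $g_{\theta'}$, the difference $\varphi_\varepsilon(x,\lambda,\xi_\theta)-b_\theta(\lambda)$ tends to $\Phi_\theta(x)$ uniformly in $(x,\lambda)$. This proves (ii) with $b_{\mathbb Q}=\inf_{\lambda\in[0,\bar\lambda]}\{\lambda\varrho+\sum_\theta q_\theta b_\theta(\lambda)\}$.

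Suppose now that $\varepsilon=0$. Restricting the maximum to $w=e_\theta$ gives $\varphi_0(x,\lambda,\xi_\theta)\ge\Phi_\theta(x)-O(L^{-2})$ on $[0,\bar\lambda]$. For $\lambda=1/L$, every maximizer $\zeta$ satisfies $L|w-e_\theta|^2\le M$, because $\varphi_0\ge0$. Hence $\varphi_0(x,1/L,\xi_\theta)\le\Phi_\theta(x)+o(1)$ uniformly in $x$. This proves (ii) with $b_{\mathbb Q}=0$. ∎

## 3 Counting vertices for the nominal risk

This section determines when the number of vertices controls the nominal problem. Section 3.1 proves the upper bound, and Section 3.2 builds the instances used in all our lower bounds.

**Theorem 1.** Let $\nu\in(0,1]$, $C\ge M>0$, $V\ge2$ and $N\ge1$. Set $T_*=(C/M)^{1/\nu}$ and $t=\min\{1,T_*\log_2V/N\}$, and define

$$\Gamma_\nu(t)=\begin{cases}\sqrt t&\text{if }\nu>1/2,\\ \sqrt{t\log(e/t)}&\text{if }\nu=1/2,\\ t^\nu&\text{if }\nu<1/2.\end{cases}$$

(i) Under Assumptions 1 and 2, every distribution $\mathbb P$ satisfies

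$$\mathbb E\sup_{x\in\overline{\mathcal X}}|\widehat F_N(x)-F(x)|\lesssim_\nu M\,\Gamma_\nu(t).$$

If $\nu>1/2$, the left-hand side is also $\lesssim_\nu M\sqrt{T_*\log(e+eV/T_*)/N}$.

(ii) Suppose that $V\ge N^2$, or that $\nu>1/2$ and $V\ge T_*^2$. There exist an integer simplex $\mathcal X$ satisfying Assumption 1 and a loss satisfying Assumption 2, convex and $\mathcal C^\infty$ in $x$, such that every rule $\hat x$ obeys

$$\sup_{\mathbb P}\ \Big(\mathbb E[F(\hat x)]-\min_{\mathcal X}F\Big)\gtrsim M\,\Gamma_\nu(t).$$

The excess risk of ERM is at most twice the uniform deviation in (i). ERM is therefore minimax optimal in the range of (ii). Part (i) requires convexity of neither $f$ nor $\mathcal X$.

### 3.1 Uniform convergence

The proof replaces a point by an average of $T$ random vertices. The next lemma shows that the resulting error is linear in this average, up to a remainder of order $T^{-\nu}$.

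**Lemma 3 (Remainder of a random average).** Let $g:\overline{\mathcal X}\to\mathbb R$ have a $\nu$-Hölder gradient with constant $C$. Let $A_T$ be the average of $T$ i.i.d. random vertices $v_1,\dots,v_T$ with mean $x$. Then

$$\big\|g(A_T)-g(x)-\langle\nabla g(x),A_T-x\rangle\big\|_{L^2}\le6\,CT^{-\nu}.$$

*Proof.* Subtracting an affine function, we assume $g(x)=0$ and $\nabla g(x)=0$. The points $Y_j=x+T^{-1}\sum_{i\le j}(v_i-x)$, for $0\le j\le T$, lie in $\overline{\mathcal X}$. Consecutive ones are at distance at most $1/T$.

Let $p$ be any function with a $\nu$-Hölder gradient, of constant $C_p$. Expanding step by step shows that $p(Y_j)-p(x)$ is within $C_pT^{-\nu}$ of $T^{-1}\sum_{i\le j}\langle\nabla p(Y_{i-1}),v_i-x\rangle$. The terms of this sum are martingale differences, so

$$\|p(Y_j)-p(x)\|_{L^2}\le C_pT^{-\nu}+T^{-1/2}\max_{i,v}\|\langle\nabla p(Y_i),v-x\rangle\|_{L^2},\tag{4}$$

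where $v$ ranges over the vertices.

Fix a vertex $v$, let $a=T^{-1/2}$, and consider the finite difference

$$p(y)=\frac{g((1-a)y+av)-g((1-a)y+ax)}{a}.$$

The Hölder condition gives

$$|p(y)-\langle\nabla g(y),v-x\rangle|\le Ca^\nu,\qquad\|\nabla p(y)\|_*\le Ca^{\nu-1},\qquad C_p\le2C/a.$$

In particular, $|p(x)|\le Ca^\nu$. Applying (4) to $p$ and using $\nu\le1$, we get

$$\|\langle\nabla g(Y_j),v-x\rangle\|_{L^2}\le2CT^{1/2-\nu}+3CT^{-\nu/2}\le5CT^{1/2-\nu}.$$

Applying (4) to $g$ with $j=T$ concludes the proof. ∎

At $\nu=1/2$, every scale contributes equally, and summing over scales loses a full logarithm. To obtain its square root, we chain mutual informations as in Asadi et al. (2018). We bound their weighted sum by telescoping entropies, a device also used in correlation rounding (Raghavendra and Tan, 2012).

*Proof of Theorem 1(i).* Fix the sample, and let $y(x)\in[0,M]^N$ be the vector of the $N$ observed losses at $x$. Let $\omega$ be uniform on $\{-1,1\}^N$, and set $\mathcal R=\mathbb E\sup_x\langle\omega,y(x)\rangle$. Centering at a fixed point gives $\mathbb E\sup_x|\langle\omega,y(x)\rangle|\le2\mathcal R+M\sqrt N$. By symmetrization, it suffices to bound $\mathcal R/N$. The bound $M\Gamma_\nu(t)$ is trivial when $t=1$, so we prove it for $t<1$.

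Write each $x\in\overline{\mathcal X}$ as the mean of a distribution $\mu_x$ on the vertices. Let $T_j=2^j\lceil T_*\rceil$ for $j\ge0$, so that $CT_j^{-\nu}\le M2^{-j\nu}$.

*Case $\nu\ne1/2$.* The number of possible averages of $T_j$ vertices is at most

$$\binom{V+T_j-1}{T_j}\le\exp(2^jh),\qquad h=2T_*\log(e+eV/T_*).$$

Let $A$ and $A'$ be independent averages of $T_j$ draws from $\mu_x$, and put $y_j(x)=\mathbb E\,y(A)$. Then

$$y_j(x)-y_{j+1}(x)=\mathbb E\Big[\frac{y(A)+y(A')}2-y\Big(\frac{A+A'}2\Big)\Big].$$

Affine functions cancel in the bracket. By Lemma 3, each of its coordinates has $L^2$ norm at most $12M2^{-j\nu}$. The bracket takes its values in a set of at most $\exp(2^{j+1}h)$ vectors, and this set does not depend on $x$. Lemma 3 also gives $\|y(x)-y_J(x)\|_\infty\le6M2^{-J\nu}$ for every $J$.

We apply Lemma 4(i), from the Appendix, to $y_0$ and to each difference. This yields

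$$\frac{\mathcal R}N\lesssim M\sqrt{\frac hN}\Big(1+\sum_{j<J}2^{j(1/2-\nu)}\Big)+M2^{-J\nu}.$$

If $\nu>1/2$, let $J\to\infty$. This gives both claims, since $h\lesssim T_*\log_2V$. If $\nu<1/2$, take $J=\lceil\log_2(1/t)\rceil$.

*Case $\nu=1/2$.* Let $x_\omega$ maximize $\langle\omega,y(x)\rangle$. Given $\omega$, draw $v_1,v_2,\dots$ independently from $\mu_{x_\omega}$. Let $\mathsf H_m$ be the unconditional Shannon entropy of $(v_1,\dots,v_m)$.

The mutual information between the first two blocks of $T_j$ draws is $I_j=2\mathsf H_{T_j}-\mathsf H_{T_{j+1}}$. Hence $I_j/(2T_j)=\mathsf H_{T_j}/T_j-\mathsf H_{T_{j+1}}/T_{j+1}$. Summing over $j$ and using $\mathsf H_m\le m\log V$, we obtain

$$\sum_{j\ge0}2^{-j}I_j\le2\lceil T_*\rceil\log V.\tag{5}$$

For a block $U$ of vertices, write $\bar U$ for its average. By (2) and Lemma 3, a block of $T_j$ draws from $\mu_{x_\omega}$ satisfies

$$\big(\mathbb E|y(\bar U)-y(x_\omega)|^2\big)^{1/2}\le\sqrt N\,(M+7C)\,T_j^{-1/2}\le e_j,\qquad e_j=8M\sqrt N\,2^{-j/2}.$$

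Now build blocks $U_j$ and $W_j$, independently across $j$ given $\omega$. The block $U_j$ consists of $T_j$ draws from $\mu_{x_\omega}$. The block $W_j$ is drawn from the conditional law of the second block given that the first equals $U_j$, without further use of $\omega$.

The pair $(U_j,W_j)$ has the law of the first two blocks. Data processing therefore gives $I(\omega;W_j)\le I_j$, and conditional independence gives $I(\omega;W_j,W_{j+1})\le I_j+I_{j+1}$. The same equality in law shows that $Z_j=y(\bar W_j)$ is within $2e_j$ of $y(\bar U_j)$ in $L^2$. It is thus within $3e_j$ of $y(x_\omega)$.

Decompose

$$y(x_\omega)=Z_0+\sum_{j<J}(Z_{j+1}-Z_j)+(y(x_\omega)-Z_J).$$

We bound the contribution of the last term by the Cauchy–Schwarz inequality, and the others by Lemma 4(ii). With (5), this gives

$$\frac{\mathcal R}N\lesssim\frac M{\sqrt N}\sum_{j\le J}\sqrt{2^{-j}I_j}+M2^{-J/2}\lesssim M\sqrt{(J+1)\,t}+M2^{-J/2}.$$

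Taking $J=\lceil\log_2(1/t)\rceil$ concludes the proof. ∎

### 3.2 A family of hard integer programs

We describe in turn the codes, the feasible set and the costs.

**Codes.** For each power of two $T$, let $k_T=\lceil T/8\rceil$. Fix a linear map $\mathrm{Enc}_T:\mathbb F_2^{k_T}\to\mathbb F_2^T$ whose values at distinct messages differ in at least $T/4$ positions. For $T\le8$, repetition works. For $T\ge16$, a random linear map fails with probability at most $2^{T/8}e^{-T/8}<1$, by Hoeffding's inequality. After changing basis and reordering positions, we may assume that the first $k_T$ positions reproduce the message.

**Feasible set.** Let $r\ge1$ be an integer. Let the set of *levels* $\mathcal T$ be either $\{1\}$ or a finite nonempty subset of $\{2,4,8,\dots\}$, and let $H=\max\mathcal T$. We work in the probability simplex $\Delta$ on

$$\mathcal I=[H]\times\mathbb F_2^{\mathcal T\times[r]},\qquad|\mathcal I|=H\,2^{r|\mathcal T|}.$$

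An index $(s,z)$ consists of a *slot* $s$ and a *label* $z$. At level $T$, the slots form $T$ equal groups, and slot $s$ belongs to group $b_T(s)=\lceil sT/H\rceil$.

A family of messages $\mathbf m=(m_{T,l})_{T\in\mathcal T,\,l\in[r]}$, with $m_{T,l}\in\mathbb F_2^{k_T}$, gives slot $s$ the label

$$z_{\mathbf m}(s)=\big(\mathrm{Enc}_T(m_{T,l})_{b_T(s)}\big)_{T,l}.$$

The *code point* $x_{\mathbf m}\in\Delta$ puts mass $1/H$ on each index $(s,z_{\mathbf m}(s))$.

Let $\Lambda$ be the group of vectors $y\in\mathbb Z^{\mathcal I}$ satisfying two conditions.

(a) The slot totals $\sum_zy_{s,z}$ are all congruent modulo $H$.

(b) For each $(T,l)$, the vector indexed by $b\in[T]$ with entries $\sum\{y_{s,z}:b_T(s)=b,\ z_{T,l}=1\}$ is $H/T$ times an integer vector whose reduction modulo $2$ lies in the image of $\mathrm{Enc}_T$.

Set $\mathcal X=\Delta\cap H^{-1}\Lambda$. The group $\Lambda$ contains $H\mathbb Z^{\mathcal I}$, because all levels are even unless $\mathcal T=\{1\}$, in which case both conditions are void. So $H^{-1}\Lambda$ is a full-rank lattice containing the vertices of $\Delta$. In a basis of this lattice, $\mathcal X$ is an integer simplex. We keep the original coordinates, in which $\overline{\mathcal X}=\Delta$.

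All code points belong to $\mathcal X$. If $H=1$, there are no other points. If $H\ge2$ and $x\in\mathcal X$, the slot totals of $Hx$ sum to $H$. By (a), either they all equal $1$, or one slot carries all the mass. In the first case, (b) forces the bit $z_{T,l}$ to be constant on each group and to spell a codeword. Hence *every point of $\mathcal X$ is a code point or is carried by a single slot.*

**Costs.** For $m\in\mathbb F_2^{k_T}$, define $u_{T,l,m}\in\{0,1\}^{\mathcal I}$ by

$$u_{T,l,m}(s,z)=\mathbf 1\{z_{T,l}=\mathrm{Enc}_T(m)_{b_T(s)}\}.$$

The product $\langle x_{\mathbf m},u_{T,l,m}\rangle$ is the fraction of positions where two codewords agree. Therefore

$$\langle x_{\mathbf m},u_{T,l,m}\rangle=1\ \text{ if }m=m_{T,l},\qquad\langle x_{\mathbf m},u_{T,l,m}\rangle\le3/4\ \text{ otherwise.}\tag{6}$$

Let $\Theta_T=\{\star\}\cup([r]\times[k_T]\times\mathbb F_2)$. For $\theta=(l,i,\beta)$, set

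$$K_{T,\theta}=\operatorname{conv}\{u_{T,l,m}:m_i=\beta\}.$$

This polytope has dimension at most $T$, since $u_{T,l,m}$ is a real affine function of the $T$ bits of $\mathrm{Enc}_T(m)$. It is a single point when $T=1$. Let $K_{T,\star}$ be the segment between the indicator vectors of $\{s\le H/2\}$ and $\{s>H/2\}$. Given $\tau_T\ge0$, define the convex functions

$$\phi_{T,\theta}(x)=\operatorname{smax}^{\tau_T}_{u\in K_{T,\theta}}\langle x,u\rangle\in[0,1].$$

**Proposition 1 (Lower bound for all rules).** Let $a_T>0$ for $T\in\mathcal T$, and suppose that $\tau_T\le1/(48T)$ whenever $T\ge2$. Consider the scenarios $\theta=(\theta_T)\in\prod_T\Theta_T$ and the loss $f(x,\theta)=\sum_Ta_T\phi_{T,\theta_T}(x)$. For every rule $\hat x$, there is a distribution such that

$$\mathbb E[F(\hat x)]-\min_{\mathcal X}F\ge2^{-10}\sum_{T\in\mathcal T}a_T\min\{1,\sqrt{rT/N}\}.$$

*Proof.* We first evaluate the costs at code points. The permutation $(s,z)\mapsto(s,z+z_{\mathbf m}(s))$ sends $x_{\mathbf m}$ to $x_{\mathbf 0}$. It sends $K_{T,(l,i,\beta)}$ to $K_{T,(l,i,\beta+(m_{T,l})_i)}$. For fixed $(T,l,i)$, the value $\phi_{T,(l,i,\beta)}(x_{\mathbf m})$ thus depends only on whether $\beta=(m_{T,l})_i$.

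If the bits differ, this value is at most $3/4$ by (6). If they agree, it equals $1$ when $T=1$. When $T\ge2$, inequality (3) with $q=16$ shows that it is at least $15/16-(\log16)/48\ge7/8$. The two values therefore differ by at least $1/8$. The function $\phi_{T,\star}$ is constant on code points.

Next, for a family of messages $\mathbf m^*$, we define a distribution under which the levels are independent. Put $\gamma_T=\frac12\min\{1,\sqrt{rk_T/N}\}$. With probability $3/4$, let $\theta_T=\star$. Otherwise, draw $(l,i)$ uniformly and let $\theta_T=(l,i,\beta)$, where $\beta$ equals $(m^*_{T,l})_i$ with probability $(1-\gamma_T)/2$.

We may assume that the rule returns a code point. This is automatic if $H=1$. If $H\ge2$, then $\phi_{T,\star}$ equals $1/2$ at code points, and by (3) it is at least $7/8$ at points carried by one slot. So $\mathbb E\,\phi_{T,\theta_T}$ is at most $20/32$ at the former and at least $21/32$ at the latter.

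Write $\hat x=x_{\hat{\mathbf m}}$. Each bit of level $T$ where $\hat{\mathbf m}$ differs from $\mathbf m^*$ adds at least $a_T\gamma_T/(32rk_T)$ to $F(\hat x)-F(x_{\mathbf m^*})$.

We finish with Assouad's argument. Flipping one bit of $\mathbf m^*$ at level $T$ changes the law of the sample by a Kullback–Leibler divergence of

$$\frac N{4rk_T}\,\gamma_T\log\frac{1+\gamma_T}{1-\gamma_T}\le\frac{3N\gamma_T^2}{4rk_T}\le\frac3{16}.$$

By Pinsker's inequality, the total variation distance is below $1/2$. For uniformly random $\mathbf m^*$, each bit of $\hat{\mathbf m}$ is thus wrong with probability at least $1/4$. The average excess risk is at least $\sum_Ta_T\gamma_T/128$, and $k_T\ge T/8$ gives the result. ∎

It remains to choose the levels and their weights.

*Proof of Theorem 1(ii).* Take $\tau_T=1/(48T)$. The gradient of $\phi_{T,\theta}$ is the mean of $u$ under a tilted distribution on $K_{T,\theta}$, and its Hessian is the covariance divided by $\tau_T$. Since $|\langle a,u\rangle|\le1$ for $a\in\Delta-\Delta$, we get

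$$\|\nabla\phi_{T,\theta}(x)-\nabla\phi_{T,\theta}(y)\|_*\le48\min\{1,T\|x-y\|\}\le48\,T^\nu\|x-y\|^\nu.\tag{7}$$

Let $N_*=N/\log_2V$ and $J=|\mathcal T|$. All the choices below satisfy $H\le\sqrt V$. We take $r=\lfloor\log_2(V/H)/J\rfloor$, so that $|\mathcal I|\le V$. Since either $H=J=1$ or $J\le\log_2H$, we have $r\ge1$, and then $r\ge\log_2V/(4J)$.

*Case $\nu>1/2$ or $t\ge1/16$.* Use one level, the largest power of two $T\le\max\{1,\min\{T_*,N_*\}\}$, with $a_T=M/48$. Assumption 2 follows from (7) and $T\le T_*$. Since $rT/N\ge t/8$, Proposition 1 gives a lower bound of order $M\sqrt t\gtrsim M\Gamma_\nu(t)$.

*Case $\nu<1/2$ and $t<1/16$.* Use one level, the largest power of two $T\le N_*=T_*/t$, with $a_T=CT^{-\nu}/48$. Then $Mt^\nu/48\le a_T\le M$, and Assumption 2 follows from (7). Since $rT/N\ge1/8$, Proposition 1 gives the result.

*Case $\nu=1/2$ and $t<1/16$.* Use all powers of two in $[2T_*,N_*]$, with $a_T=CT^{-1/2}/400$. Then $J\ge\frac12\log_2(1/t)$ and $\sum_Ta_T\le M$. For $\delta=\|x-y\|>0$, inequality (7) bounds the variation of the gradient by

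$$\frac{48\,C\sqrt\delta}{400}\sum_{T\in\mathcal T}\min\{(T\delta)^{-1/2},(T\delta)^{1/2}\}\le C\sqrt\delta,$$

because the sum is at most $2/(1-2^{-1/2})<7$. So Assumption 2 holds. Every level satisfies $rT\le N$, and Proposition 1 gives a lower bound of order $CJ\sqrt{r/N}\gtrsim M\sqrt{Jt}$. ∎

## 4 Sample complexity of the robust problem

We now turn to the robust risk. Section 4.1 determines its minimax order, with a lower bound on integer sets. Section 4.2 shows that the same sample size governs the empirical robust solution on convex sets.

### 4.1 Matching bounds at every smoothing level

**Theorem 2.** Let $V\ge2$, $N\ge1$, $M>0$ and $\varepsilon\ge0$.

(i) Under Assumptions 1 and 3, for every regular loss and every $\mathbb P$,

$$\mathbb E\sup_{x\in\overline{\mathcal X}}|R_{\widehat{\mathbb P}_N}(x)-R_{\mathbb P}(x)|\lesssim M\min\{1,\sqrt{\kappa_\varepsilon/N}\}.$$

The same bound therefore holds for the expected excess robust risk of any minimizer of $R_{\widehat{\mathbb P}_N}$ over $\mathcal X$.

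(ii) There exist an integer simplex $\mathcal X$ satisfying Assumption 1, a model satisfying Assumption 3, and a loss with values in $[0,M]$, affine in each argument, such that every rule $\hat x$ obeys

$$\sup_{\mathbb P}\ \Big(\mathbb E[R_{\mathbb P}(\hat x)]-\min_{\mathcal X}R_{\mathbb P}\Big)\gtrsim M\min\{1,\sqrt{\kappa_\varepsilon/N}\}.$$

*Proof.* (i) By Lemma 1, the deviation is at most $M$. It is also at most the supremum of $|\mathbb E_{\widehat{\mathbb P}_N}\varphi_\varepsilon-\mathbb E_{\mathbb P}\varphi_\varepsilon|$ over $\overline{\mathcal X}\times[0,\bar\lambda]$. We bound this supremum in two cases.

Suppose first that $D_\varepsilon<V$, so that $\varepsilon>0$ and $D_\varepsilon=1+M/\varepsilon$. Cut $[0,\bar\lambda]$ into $L=\lceil e^{M/\varepsilon}\rceil$ equal intervals, and let $I$ be one of them. The polytope $\overline{\mathcal X}\times I$ has at most $2V$ vertices. For a direction $(a,b)$ in the unit ball of its norm, put

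$$G_{a,b}(\zeta)=\langle\nabla_xf(x,\zeta),a\rangle-b\,|\zeta-\xi|^2.$$

Differentiating under the integral gives

$$\nabla^2_{(x,\lambda)}\varphi_\varepsilon[(a,b),(a',b')]=\mathbb E_\pi\big[\nabla_x^2f[a,a']\big]+\varepsilon^{-1}\operatorname{Cov}_\pi(G_{a,b},G_{a',b'}).$$

Here $\pi$ has density $\exp((f-\lambda|\zeta-\xi|^2-\varphi_\varepsilon)/\varepsilon)\le e^{2M/\varepsilon}$ with respect to $\pi_\xi$. By (2) and Lemma 1,

$$\|G_{a,b}\|_{L^2(\pi)}\le4M+\frac{\bar\lambda}L\,e^{M/\varepsilon}\varrho\le6M.$$

Hence $\varphi_\varepsilon+M$ satisfies Assumption 2 on $\overline{\mathcal X}\times I$, with range $2M$, exponent $\nu=1$ and constant $36MD_\varepsilon$. The second bound of Theorem 1(i), with $T_*=18D_\varepsilon$, shows that the supremum over $\overline{\mathcal X}\times I$ has expectation $\lesssim M\sqrt{\kappa_\varepsilon/N}$.

Changing one observation moves this supremum by at most $2M/N$. Its deviation from its mean is thus sub-Gaussian with variance proxy $M^2/N$. Taking the maximum over the $L$ intervals adds at most $M\sqrt{2\log L/N}$, and $\log L\le D_\varepsilon\le\kappa_\varepsilon$.

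Suppose now that $D_\varepsilon=V=\kappa_\varepsilon$. By (2), the function $\varphi_\varepsilon$ is $4M$-Lipschitz in $x$. It is also continuous and nonincreasing in $\lambda$. For $0<\eta\le1$, cover $\overline{\mathcal X}$ by at most $(3/\eta)^V$ balls of radius $\eta$ centered in it. At each center, cut $[0,\bar\lambda]$ into at most $\lceil\eta^{-2}\rceil$ intervals on which $\mathbb E_{\widehat{\mathbb P}_N}\varphi_\varepsilon$ varies by at most $2M\eta^2$.

By monotonicity, the functions indexed by one such interval have diameter at most $2M\eta^2$ in $L^1(\widehat{\mathbb P}_N)$, hence at most $2M\eta$ in $L^2(\widehat{\mathbb P}_N)$. The whole class therefore has covering number at most $(3/\eta)^{V+2}$ at scale $6M\eta$. Dudley's bound gives the order $M\sqrt{V/N}$.

(ii) We use the construction of Section 3.2 with one level. Let $T$ be the largest power of two not exceeding $\max\{1,2^{-15}D_\varepsilon\}$, and let $r=\lfloor\log_2(V/T)\rfloor\ge1$. Then

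$$|\mathcal I|\le V,\qquad rT\gtrsim\kappa_\varepsilon,\qquad\text{and either }T=1\text{ or }\varepsilon T\le2^{-14}M.\tag{8}$$

Apply Lemma 2 with $\Theta=\Theta_T$, $U=[0,1]^{\mathcal I}$, $K_\theta=K_{T,\theta}$ and $g_\theta(x,u)=M\langle x,u\rangle$. The resulting loss $f(x,\zeta)=M\langle x,u(\zeta)\rangle$ is affine in each argument. Moreover, $\Phi_\theta=M\phi_{T,\theta}$ with $\tau_T=\varepsilon/M$, and this value of $\tau_T$ is admissible in Proposition 1 by (8).

Observing $\xi_\theta$ is equivalent to observing $\theta$. For every rule, some distribution thus gives an expected excess robust risk of at least $2^{-10}M\min\{1,\sqrt{rT/N}\}-2\delta$. It remains to take $\delta$ small enough and to use (8). ∎

**Remark 1.** On the instances of part (ii), ERM solves the nominal problem at rate $M\sqrt{\log V/N}$, by Theorem 1. The additional samples are thus entirely due to robustness. The lower bound for $\varepsilon=0$ also applies to rules that use smoothing internally, with any tuning. Smoothing saves samples only by changing the criterion.

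### 4.2 A convex instance where ERM is the more robust choice

Theorem 2(ii) uses integrality to exclude averages of code points. On a convex set, the next result concerns the empirical robust solution rather than all rules. It parallels the result of Burla and Livni (2026), but here the loss is smooth, ERM succeeds, and the overfitting is created by the robust model.

**Theorem 3.** There is a universal constant $c_0>0$ with the following property. Let $V\ge2$, $M>0$, $\varepsilon\ge0$, $\delta_0>0$ and $1\le N\le c_0\kappa_\varepsilon$. There exist a simplex $\mathcal X$ with at most $V$ vertices, a regular loss convex in $x$, a model satisfying Assumption 3, and a distribution $\mathbb P$ such that, with probability one:

(i) every minimizer of $R_{\widehat{\mathbb P}_N}$ has excess robust risk at least $c_0M$;

(ii) the ERM solution is unique, minimizes $F$, and has excess robust risk at most $\delta_0$.

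By Theorem 2(i), the range of $N$ is optimal up to a constant factor.

*Proof.* Take $T$ and $r$ as in (8), and let the feasible set be the whole simplex $\Delta$. Let $\Theta=[r]\times[k_T]$, so that a family of messages is a vector $\mathbf m\in\{0,1\}^\Theta$. For $c_0$ small enough, (8) gives $|\Theta|\ge2N$.

*The instance.* For $\theta=(l,i)$, define

$$B_\theta(x)=\sum_{z:\,z_{T,l}=1}x_{i,z}\in[0,1],\qquad B(x)=\frac1{2|\Theta|}\sum_\theta B_\theta(x)\in[0,1/2].$$

Since codewords begin with their message, $B_\theta(x_{\mathbf m})=\mathbf m_\theta/T$.

Describe the convex hull of the code points by finitely many affine inequalities. Let $\Pi$ be a positive multiple of the sum of the cubes of their violations. This function is convex and $\mathcal C^2$, and it vanishes exactly on that hull. We scale it so that its values and its Hessian norm are at most $1$ on $\Delta$.

For $0<\eta\le1/2$, $u\in[0,1]^{\mathcal I}$ and $\alpha\in[-1,1]$, set

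$$g_\theta(x,(u,\alpha))=\frac M4\Big[\big(\langle x,u\rangle-\tfrac34\big)_+^3+\Pi(x)+B_\theta(x)+\eta\big(1+\alpha(1-B(x))\big)\Big].$$

These functions take values in $[0,M]$. They are convex and $\mathcal C^2$ in $x$, with Hessian norm at most $M$. Apply Lemma 2 with $K_\theta=K_{T,(l,i,1)}\times[-1,1]$ and any points $u^0_\theta$ having $\alpha=-1$. The resulting loss is regular and convex. Let $\mathbb P$ be uniform on the scenarios $\xi_\theta$. We choose $\eta$, and then the tolerance $\delta$, below.

*The robust objective.* Since $K_\theta$ is a product, the soft maximum splits as

$$\Phi_\theta(x)=\Psi_\theta(x)+\frac M4\big(\Pi(x)+B_\theta(x)\big)+\chi_\eta(B(x)).$$

Here $\Psi_\theta\ge0$ is the soft maximum of $\frac M4(\langle x,u\rangle-\frac34)_+^3$ over $u\in K_{T,(l,i,1)}$. The function $\chi_\eta(b)$ is the soft maximum of $\frac{M\eta}4(1+\alpha(1-b))$ over $\alpha$. It takes values in $[0,M\eta/2]$ and is strictly decreasing on $[0,1/2]$. This is clear for $\varepsilon=0$, and for $\varepsilon>0$ it follows because $\sinh(a)/a$ increases for $a>0$.

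If $\mathbf m_\theta=0$, then $\Psi_\theta(x_{\mathbf m})=0$ by (6). If $\mathbf m_\theta=1$, inequality (3) with $q=8$, together with (8), gives

$$\Psi_\theta(x_{\mathbf m})\ge2^{-11}M-3\varepsilon\dim K_{T,(l,i,1)}\ge2^{-12}M.$$

Let $O$ be the relatively open subset of $\Delta$ where $|\Theta|^{-1}\sum_\theta\Psi_\theta>2^{-14}M$.

*The robust solution.* Fix a sample, and let $S\subset\Theta$ be the set of observed indices. Let $x^S$ be the code point whose bits are $0$ on $S$ and $1$ elsewhere. Since $|S|\le|\Theta|/2$, we have $x^S\in O$.

The empirical average of the $\Phi_\theta$ has the form $G+\chi_\eta\circ B$, where $G\ge0$ is continuous, does not depend on $\eta$, and vanishes at $x^S$. Every minimizer $x$ of this average therefore satisfies

$$G(x)\le M\eta/2,\qquad B(x)\ge B(x^S).$$

If $G(x)=0$, then $\Pi(x)=0$ and $B_\theta(x)=0$ for $\theta\in S$. So $x$ is a convex combination of code points whose bits vanish on $S$. Among these, $x^S$ is the only maximizer of $B$. Thus $x^S$ is the only point with $G=0$ and $B\ge B(x^S)$.

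By compactness, all minimizers of $G+\chi_\eta\circ B$ lie in $O$ when $\eta$ is small enough. There are finitely many samples, so one value of $\eta$ works for all of them. For this value, the minimum over the compact set $\Delta\setminus O$ exceeds the global minimum by a positive amount. Taking $2\delta$ below this amount for every sample forces all minimizers of $R_{\widehat{\mathbb P}_N}$ into $O$.

*The ERM solution.* At $\alpha=-1$, the last term in the bracket of $g_\theta$ equals $\eta B(x)$. Each loss $f(\cdot,\xi_\theta)$ is thus nonnegative, and by (6) it vanishes at $x_{\mathbf 0}$. It vanishes nowhere else, because $\Pi(x)=B(x)=0$ forces $x=x_{\mathbf 0}$. So $x_{\mathbf 0}$ is the unique minimizer of both $\widehat F_N$ and $F$.

*Comparison.* The population average $|\Theta|^{-1}\sum_\theta\Phi_\theta$ is nonnegative, is at most $M\eta/2$ at $x_{\mathbf 0}$, and exceeds $2^{-14}M$ on $O$. In the choices above, we may also require

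$$M\eta/2+2\delta\le\min\{\delta_0,\,2^{-15}M\}.$$

By Lemma 2(ii), the excess robust risk is then at most $\delta_0$ at $x_{\mathbf 0}$ and at least $2^{-15}M$ on $O$. ∎

## 5 Conclusion

This work determines how far counting vertices can go in data-driven constrained optimization. For the nominal risk, the finite-set bound extends to mixed-integer sets exactly when the Hölder exponent of the gradient exceeds $1/2$. For the robust risk with regular losses, $\log V$ must be replaced by $\kappa_\varepsilon$, which grows to $V$ as the smoothing vanishes. The smoothing level thus sets the sample complexity of the model, and the empirical robust solution attains this complexity in the worst case.

Our lower bounds use specially built instances. In the robust ones, the scenarios have high dimension and the loss varies steeply with them. Theorem 3 concerns exact minimizers, not the iterates of a particular algorithm. For $\nu\le1/2$, the sharpness of Theorem 1 is proved only when $V\ge N^2$. It remains open whether the robust rate is attained on specific families, such as traffic assignment with its usual cost functions.

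## A Supporting lemma

We recall two estimates on random signs used in Section 3.1. The second is a form of the information bound of Xu and Raginsky (2017).

**Lemma 4.** Let $\omega$ be uniform on $\{-1,1\}^N$, and let $\mathcal Z\subset\mathbb R^N$ be finite.

(i) Let $(Z_x)_x$ be a family of $\mathcal Z$-valued random vectors with $\mathbb E|Z_x|\le b$ for all $x$. Then

$$\mathbb E_\omega\sup_x\langle\omega,\mathbb EZ_x\rangle\le b\sqrt{2\log(2|\mathcal Z|)}.$$

(ii) Every $\mathcal Z$-valued random vector $Z$, jointly distributed with $\omega$, satisfies

$$\mathbb E\langle\omega,Z\rangle\le\sqrt{2\,I(\omega;Z)\,\mathbb E|Z|^2}.$$

*Proof.* (i) The supremum is at most $b\max_{z\in\mathcal Z\setminus\{0\}}|\langle\omega,z\rangle|/|z|$. This maximum involves at most $2|\mathcal Z|$ centered sub-Gaussian variables with variance proxy $1$, so its mean is at most $\sqrt{2\log(2|\mathcal Z|)}$.

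(ii) For $a>0$, the variable $\exp(a\langle\omega,Z\rangle-a^2|Z|^2/2)$ has mean at most $1$ under the product of the two marginals. The Donsker–Varadhan inequality then gives

$$a\,\mathbb E\langle\omega,Z\rangle\le I(\omega;Z)+\frac{a^2}2\,\mathbb E|Z|^2.$$

Optimizing over $a$ concludes the proof. ∎
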